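# Auxiliary Information versus Candidate Pairs: A Sharp Trade-off for Optimal Transport between Separated Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete optimal transport (OT) plan is often approximated by proposing candidate pairs and solving the linear program (LP) on these pairs only. In the auxiliary measure method of An, Lei and Gu, the two ends of each pair are computed separately, one from each point cloud, with the help of shared information. This work determines the best worst-case accuracy of schemes of this form. We consider the squared Euclidean cost and uniform measures on $n$-point clouds in $[0,1]^d$, with $d\ge2$ fixed and mutual distances at least a small constant times $n^{-1/d}$. A scheme makes $N$ proposals, counted with repetition, and uses $B\ge1$ shared bits that may depend arbitrarily on both clouds. For $Cn\le N\le cn^2/B$, the optimal worst-case excess cost of the restricted LP is $\Theta((n/(NB))^{2/d})$. For $N\ge Cn$, the threshold for exact recovery is $NB=\Theta(n^2)$. The lower bound allows shared randomness. It applies to the sampled auxiliary measure method with any finite catalogue of auxiliary measures, and to supports built from sliced plans.

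**Keywords:** Optimal transport, Auxiliary measure, Sparse linear programming, Lower bound, Oscillatory integral

## 1 Introduction

The OT problem between two clouds of $n$ points is an LP with $n^2$ unknowns. For uniform weights, it has an optimal solution with only $n$ nonzero entries. Many algorithms therefore predict the support first and optimize afterwards. We study how well the support can be predicted when the two clouds are processed separately.

**The Auxiliary Measure Method** An, Lei and Gu [1] choose a continuous measure $\mu$ and compute semi-discrete OT maps $T_1,T_2$ from $\mu$ to the discrete measures $\nu_1,\nu_2$. Each sample $z\sim\mu$ proposes the pair $(T_1(z),T_2(z))$. The list is enlarged by nearest neighbours and passed to an LP solver. They bound the error of the glued plan $(T_1,T_2)_\#\mu$ in terms of the distance from $\mu$ to the geodesic between $\nu_1$ and $\nu_2$. They leave the design of better auxiliary measures as future work.

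**The Support Prediction Problem** The method can be improved by storing more information about the data in $\mu$, or by making more proposals. We measure the first resource by a number $B$ of bits and the second by a number $N$ of proposals. We keep only one feature of the method: given the shared information, each end of a proposal is computed from its own cloud. The maps need not be OT maps, and the shared bits may be chosen by an oracle that knows the optimal plan.

On the line, sorting both clouds gives the optimal plan with $N=n$ and no shared bits. We show that from dimension two onwards, a bounded number of shared bits forces $\Omega(n^2)$ proposals.

**The Proposed Approach** We deform a regular grid by smooth maps with parameters $a$ on the source side and $b$ on the target side. Away from the deformations, the OT map moves points by an amount that is bilinear in $(a,b)$ to leading order. For $d\ge2$, this bilinear form can be given arbitrarily large rank. An oscillatory integral estimate then shows that separately chosen points in this region match no more often than random points, up to a constant. Using about $B$ independent copies defeats $B$ bits of information.

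**Contribution** For separated clouds with uniform weights in fixed dimension $d\ge2$, we prove the following. **(i)** If $n\le N\le cn^2/B$, every scheme has worst-case excess cost $\Omega((n/(NB))^{2/d})$ and worst-case relative error $\Omega((n/N)^{2/d})$. **(ii)** If $N\ge Cn$, a deterministic scheme attains this excess cost up to a constant, and it is exact once $NB\ge Cn^2$. Its shared bits are selected using an optimal plan, so it establishes sharpness and is not a faster solver. **(iii)** The lower bound limits every finite catalogue of auxiliary measures in the sampled method of [1], including the nearest neighbour and LP steps.

## 2 Related Work

The cost of the glued plan is the squared linearized OT distance of Wang et al. [22]. Delalande and Mérigot [7] compare this distance with the Wasserstein distance. A recent preprint [17] obtains the sharp Hölder exponent $1/3$ for uniform references on convex bodies. Li and Anantharam [13] study general couplings generated from shared randomness, and show that no finite approximation ratio is possible for the quadratic cost when $d\ge2$. This is the closest earlier obstruction that we know. These results concern the cost of the coupling itself. They do not bound an LP that may discard almost all proposed pairs.

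Sparse supports can also be built in other ways. Liu et al. [14] average lifted one-dimensional plans, and Hsieh et al. [10] run Sinkhorn's algorithm on the resulting support. Schmitzer [19] and Xia et al. [23] update the support by repeatedly using both clouds together. Known lower bounds include those for sketching the transport distance [2] and for querying unstructured costs [3]. We know of no earlier trade-off between shared information and the number of proposals.

Our upper bound combines established tools. These are Minty's parametrization of monotone sets [16], the counting of Lipschitz functions [12], and the block approximation of Carlier et al. [4]. Carlier, Pegon and Tamanini [5] and Eckstein and Nutz [8] obtain related second-order estimates for regularized OT. Jacobs and Phillips [11] analyse grid discretization for Hölder densities.

Our lower bound follows the spectral method for inner products [6] and its tensorization [20]. It uses Hörmander's $L^2$ argument for oscillatory integrals [9] and a tail bound by symmetric polynomials as in [18]. The second-order term that we exploit also appears in the Riemannian calculus on Wasserstein space [15]. The new step is to show that a family of Brenier maps has the nondegeneracy that these methods require.

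## 3 Support Prediction Theory

This section defines the model and states the main theorems. Proofs of the theorems and propositions are in the supplement.

We fix $d\ge2$ and $0<\kappa\le1/8$, and write $Q=[0,1]^d$. Positive constants depend only on $d$ and $\kappa$. The unnumbered constants $c,C$ may change from line to line.

**Definition 1 (Separated Cloud).** *A separated cloud is an ordered list of $n$ points of $Q$ with mutual distances at least $\kappa n^{-1/d}$.*

**Restricted OT Problem** A plan between clouds $X,Y$ is a coupling $\pi$ of their uniform probability measures. Its cost is $\mathcal C(\pi)=\int|x-y|^2d\pi$, and the minimum cost is $\mathcal W^2$. The *excess cost* of $S\subset X\times Y$ is

$$\min\{\mathcal C(\pi):\operatorname{supp}\pi\subset S\}-\mathcal W^2. \tag{1}$$

It is $+\infty$ if $S$ supports no plan.

**Definition 2 (Scheme).** *A rule with $N$ proposals is a pair of Borel maps*

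$$X\mapsto(x_1,\dots,x_N)\in X^N,\qquad Y\mapsto(y_1,\dots,y_N)\in Y^N.$$

*It produces the set $S=\{(x_s,y_s):s\le N\}$. An $(N,B)$-scheme is a collection of at most $2^B$ such rules. Its error on $(X,Y)$ is the smallest excess cost among its rules. In a randomized scheme, the maps are jointly measurable in the cloud and a shared random seed, which is independent of the input.*

Taking the best rule allows the $B$ bits to depend on both clouds in any way. In particular, it covers $B$ bits of interactive communication, since each transcript defines a rule.

*Problem 1 (Support Prediction).* Determine $\mathrm{Err}(n,N,B)$, the infimum over deterministic $(N,B)$-schemes of the worst error over pairs of separated clouds.

**Theorem 1 (Lower Bound).** *There is $c>0$ with the following property. Let $B\ge1$ and $N\ge n$ be integers with $NB\le cn^2$. For every randomized $(N,B)$-scheme, there are separated clouds with $\mathcal W^2\le dB^{-2/d}$ on which, with probability at least $1-2^{-B}$, the error is at least*

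$$c\left(\frac{n}{NB}\right)^{2/d}.$$

**Theorem 2 (Upper Bound).** *There is $C$ such that, for all integers $B\ge1$ and $N\ge Cn$,*

$$\mathrm{Err}(n,N,B)\le C\left(\frac{n}{NB}\right)^{2/d}.$$

*If also $NB\ge Cn^2$, then $\mathrm{Err}(n,N,B)=0$.*

The error in Thm. 1 is at least $(c/d)(n/N)^{2/d}\,\mathcal W^2$. Hence a scheme with $O(n)$ proposals needs $\Omega(n)$ bits even to guarantee a relative error tending to zero.

**Counting Proposals** The number $N$ includes repetitions, so it measures the work of generating the support. No such lower bound holds for distinct pairs in this generality. Suppose the clouds range over a finite set, and use one proposal for each possible cloud $X'$ and each $i\le n$. The target side outputs the optimal partner of the $i$th point of $X'$. The source side outputs its $i$th point if $X=X'$, and its first point otherwise. This gives at most $2n$ distinct pairs and contains an optimal matching.

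## 4 Computational Algorithms

We first apply Thm. 1 to existing algorithms, and then describe the scheme behind Thm. 2.

### 4.1 Existing Methods as Schemes

**Auxiliary Measures** For a point $x'$ of a cloud, let $R(x')$ consist of $x'$ and all points that have $x'$ among their $k$ nearest neighbours. After the row and column extensions of [1], the support is

$$\bigcup_s R(T_1(z_s))\times R(T_2(z_s)),$$

where the $z_s$ are the samples from $\mu$.

Stone's cone argument [21] gives $|R(x')|\le C(k+1)$. Indeed, cover space by $C$ cones with apex $x'$ and angular diameter below $60^\circ$. Among any $k+1$ other points in one cone, the farthest from $x'$ is strictly closer to the remaining $k$ than to $x'$.

Each sample therefore accounts for at most $C(k+1)^2$ proposals. We include the samples, and any randomness of the semi-discrete solver, in the shared seed. Thm. 1 gives the following, whether $T_1,T_2$ are exact or approximate.

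**Corollary 1.** *Let $\mu$ be selected from a fixed catalogue of $2^B$ measures, $B\ge1$, by a procedure that may inspect both clouds. Suppose the support is built from at most $N_0$ samples and $k$ neighbours, and $N=N_0(k+1)^2$ satisfies $n\le N\le cn^2/B$. Then on some pair of separated clouds, with probability at least $1/2$, the excess cost is at least $c(n/(NB))^{2/d}$.*

The Gaussian mixture strategy of [1] stores the whole source cloud in $\mu$. By Cor. 1, no version of it with $o(n)$ bits and $O(n)$ proposals can always be exact. The corollary is a worst-case statement. It makes no claim about independent samples from known distributions, or about overlays computed with unlimited sampling.

**Sliced Plans** Sorting both clouds along one direction, with ties broken by index, gives $n$ proposals. Taking $B=1$ yields a bound for supports of the kind used in [10,14].

**Corollary 2.** *Let $J\le cn$ directions be drawn independently of the clouds. On some pair of separated clouds, with probability at least $1/2$, every plan supported on the union of the $J$ sorted matchings costs at least $\mathcal W^2+cJ^{-2/d}$.*

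### 4.2 An Optimal Scheme

Let $\mathcal G_L$ be the usual partition of $Q$ into $L^d$ cubes of side $1/L$. If $L^d\le n$, volume packing shows that each cube contains at most $p_L=\lceil Cn/L^d\rceil$ points of a separated cloud.

**Locate the Plan** A set $\Gamma\subset Q\times Q$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\Gamma$. The support of an optimal plan is monotone.

**Proposition 1.** *There is $C_0\ge1$ such that, for each $L$, there is a family $\mathfrak F_L$ of at most $2^{C_0L^d}$ subsets of $\mathcal G_L\times\mathcal G_L$ with the following properties. Each member has at most $C_0L^d$ cube pairs. Every monotone subset of $Q\times Q$ is covered by the cube pairs of some member. For $L=1$, one member suffices.*

**Proposition 2.** *Let $\pi^*$ be an optimal plan between separated clouds, and let $L^d\le n$. For $P,P'\in\mathcal G_L$ with $\pi^*(P\times P')>0$, let $\tau_{PP'}$ be any coupling of the uniform probability measures on $X\cap P$ and $Y\cap P'$. Then*

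$$\pi=\sum_{P,P'}\pi^*(P\times P')\,\tau_{PP'}$$

*is a plan, and $\mathcal C(\pi)\le\mathcal W^2+CL^{-2}$.*

**List a Coupling** Divide $[0,1)$ into equal half-open intervals, one for each point of $X\cap P$. Do the same for $Y\cap P'$. The lengths of the intersections define a coupling $\tau_{PP'}$.

Now cut $[0,1)$ into $p_L$ equal windows. Each window meets at most two intervals from each side. Make four proposals per window, combining the first or last source interval with the first or last target interval. These $4p_L$ proposals contain the support of $\tau_{PP'}$, and each side computes its entries alone. A side whose cube is empty outputs the first point of its cloud.

**The Rules** Fix a coarse resolution $L_0$. Each member of $\mathfrak F_{L_0}$ defines one rule, in either of two ways.

*Strategy 1 (exact).* For every cube pair of the member, pad both point lists to length $p_{L_0}$ and propose all $p_{L_0}^2$ combinations.

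*Strategy 2 (approximate).* Subdivide every cube pair of the member into $j^{2d}$ pairs of cubes from $\mathcal G_{jL_0}$. List a coupling for each of them.

## 5 Hard Instances

This section constructs the random clouds used for Thm. 1.

### 5.1 One Block

Put $m=6d+1$ and $M=md$, and let $x_0$ be the centre of $Q$. Fix $\chi_0\in C_c^\infty((-1/2,3/2)^d)$ equal to $1$ near $Q$.

**Proposition 3.** *There are $\eta,\gamma>0$, an open ball $E$ centred at $x_0$ whose concentric double $2E$ lies in $Q$, and functions $u_a,w_b,f_{a,b}$ on $\mathbb R^d$, indexed by $a,b\in[-2\eta,2\eta]^M$, such that the maps*

$$F_a=\mathrm{id}+\nabla u_a,\qquad G_b=\mathrm{id}+\nabla w_b,\qquad T_{a,b}=\mathrm{id}+\nabla f_{a,b}$$

*have the following properties.*

*(i) The Hessians of $u_a$, $w_b$, $f_{a,b}$ and $\chi_0f_{a,b}$ have norm at most $1/2$. The three maps are bijections of $Q$, and $F_a$ is the identity on $E$. The map $G_b\circ T_{a,b}\circ F_a^{-1}$ preserves Lebesgue measure on $Q$.*

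*(ii) The $x$-derivatives of $T_{a,b}(x)$ of order at most $2d$ are smooth in $(a,b)$. Each of their $(a,b)$-derivatives is bounded uniformly in $a,b$ and $x\in Q$.*

*(iii) For each unit vector $\xi$, there are a set $J$ of $m$ indices and a diagonal matrix $\Lambda$ with $|\Lambda_{jj}|\ge2\gamma$ such that, for all $a,b$ and all $x\in2E$,*

$$\Big\|\big(\partial_{a_i}\partial_{b_j}\langle\xi,T_{a,b}(x)\rangle\big)_{i,j\in J}-\Lambda\Big\|\le\gamma .$$

Let $\mathcal P=[-\eta,\eta]^M$ carry the uniform probability measure. Property (iii) prevents the two sides from locating the graph of $T_{a,b}$, even when they treat several independent copies together.

**Proposition 4.** *Let $\mathbf a=(a^1,\dots,a^K)$ and $\mathbf b=(b^1,\dots,b^K)$ be independent and uniform on $\mathcal P^K$. Let $t_1,\dots,t_r\le K$ be distinct. Let $\mathcal A,\mathcal B\subset\mathcal P^K$, $x_i:\mathcal A\to E$ and $y_i:\mathcal B\to\mathbb R^d$ be measurable. Then, for every $\delta>0$,*

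$$\Pr\Big[\mathbf a\in\mathcal A,\ \mathbf b\in\mathcal B,\ \big|y_i(\mathbf b)-T_{a^{t_i},b^{t_i}}(x_i(\mathbf a))\big|\le\delta\ \ \forall i\Big]\le(C_1\delta^d)^r\sqrt{\Pr(\mathcal A)\Pr(\mathcal B)} .$$

### 5.2 The Point Clouds

For $B\le2^{-d}n$, set

$$K=\lceil B^{1/d}\rceil^d,\qquad \ell=\tfrac14K^{-1/d},\qquad q=\lfloor(n/K)^{1/d}\rfloor .$$

Then

$$B\le K\le2^dB,\qquad 2^{-d}n\le Kq^d\le n. \tag{2}$$

Tile $[0,1/2]^d$ by $K$ cubes of side $2\ell$. The *blocks* $Q_t=o_t+\ell Q$ are the concentric cubes of side $\ell$. Let $\Sigma$ be the set of centres of the cubes of $\mathcal G_q$. In block $t$, place

$$o_t+\ell F_{a^t}^{-1}(\Sigma)\ \text{ in }X,\qquad o_t+\ell G_{b^t}^{-1}(\Sigma)\ \text{ in }Y.$$

Complete both clouds with the same $n-Kq^d$ spare points. These are fixed cell centres of the subdivision of $[1/2,1]^d$ into $\lceil n^{1/d}\rceil^d$ cubes. Thus $X$ depends only on $\mathbf a$, and $Y$ only on $\mathbf b$.

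Distances within a block are at least $2\ell/(3q)\ge n^{-1/d}/6$. Every point of either cloud outside $Q_t$ is at distance at least $\ell/2\ge n^{-1/d}/8$ from $Q_t$. Spare points are at least $n^{-1/d}/4$ apart. Both clouds are therefore separated. Matching within blocks gives $\mathcal W^2\le d\ell^2\le dB^{-2/d}$.

Define

$$\phi(x)=\tfrac12|x|^2+\sum_t\ell^2(\chi_0f_{a^t,b^t})\Big(\frac{x-o_t}{\ell}\Big),\qquad T=\nabla\phi .$$

On $Q_t$, the map $T$ is the rescaled copy of $T_{a^t,b^t}$. It fixes the spare points.

**Proposition 5.** *Every plan $\pi$ between these clouds satisfies*

$$\mathcal C(\pi)-\mathcal W^2\ge\frac23\int|y-T(x)|^2d\pi-C_2\frac{\ell^2}{q^2}.$$

## 6 Conclusions

For separated clouds with uniform weights in fixed dimension $d\ge2$, and for $N\ge Cn$, the product $NB$ governs the worst-case additive accuracy of support prediction. The optimal error has order $(n/(NB))^{2/d}$ when $NB\le cn^2$, and it vanishes when $NB\ge Cn^2$. No catalogue of auxiliary measures lets the sampled method beat this rate.

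The lower bound also applies to any larger class of inputs, while the upper bound uses separation. Two questions remain open here: the trade-off for arbitrary clouds, and whether rules built from semi-discrete OT maps can attain the optimal rate.

## Supplement

### S1 Proof of Proposition 1

Let $\Gamma$ be monotone. Any two of its points satisfy

$$|(x+y)-(x'+y')|^2\ge|x-x'|^2+|y-y'|^2 .$$

Hence $x=g(x+y)$ on $\Gamma$ for a 1-Lipschitz map $g$. By Kirszbraun's theorem and projection onto $Q$, it extends to a 1-Lipschitz map $[0,2]^d\to Q$.

For $v\in L^{-1}\mathbb Z^d\cap[0,2]^d$, let $\hat g(v)$ be $g(v)$ rounded down coordinatewise to $L^{-1}\mathbb Z^d$. Between adjacent lattice points, each coordinate of $\hat g$ changes by $0$ or $\pm1/L$. Following a spanning tree of the lattice, the number of possible functions $\hat g$ is at most

$$(L+1)^d\,3^{d(2L+1)^d}\le2^{CL^d}.$$

Every $(x,y)\in\Gamma$ lies within $C/L$ of $(\hat g(v),v-\hat g(v))$, where $v$ is a lattice point nearest to $x+y$. Associate with $\hat g$ all cube pairs within this distance of one of these $(2L+1)^d$ points. There are at most $CL^d$ such pairs, and they cover $\Gamma$. For $L=1$, use the single pair $(Q,Q)$. ∎

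### S2 Proof of Proposition 2

Since $\sum_{P'}\pi^*(P\times P')=|X\cap P|/n$, the first marginal of $\pi$ is uniform. The same holds for the second marginal.

For $x\in X\cap P$, let $\bar x$ be the centroid of $X\cap P$, and define $\bar y$ similarly. Write

$$\langle x,y\rangle=\langle\bar x,\bar y\rangle+\langle x-\bar x,\bar y\rangle+\langle\bar x,y-\bar y\rangle+\langle x-\bar x,y-\bar y\rangle .$$

The first term has the same integral under $\pi$ and $\pi^*$. The last is at most $d/L^2$ in absolute value. The two middle terms have zero integral under $\pi$. We have $\mathcal C(\pi)-\mathcal C(\pi^*)=2\int\langle x,y\rangle\,d(\pi^*-\pi)$, so by symmetry it suffices to prove

$$\Big|\int\langle x-\bar x,\bar y\rangle\,d\pi^*\Big|\le CL^{-2}. \tag{3}$$

By LP duality, $\pi^*$ is supported on the graph of $\partial\varphi$ for a function $\varphi(x)=\max_{y\in Y}(\langle x,y\rangle-\psi(y))$. Its subgradients lie in $Q$. Let $n_P$ be the number of cubes of $\mathcal G_L$ that meet $\partial\varphi(P)$. The graph of $\partial\varphi$ is monotone, so Prop. 1 gives $\sum_Pn_P\le C_0L^d$.

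The map $\partial\varphi$ is upper semicontinuous with nonempty compact convex values, and $P$ is connected. Thus $\partial\varphi(P)$ is connected, and its diameter is at most $\sqrt d\,n_P/L$.

Fix $y_P\in\partial\varphi(P)$. Since $x-\bar x$ has mean zero on $X\cap P$, we may replace $\bar y$ by $\bar y-y_P$ on $P\times Q$ in (3). On the part of $\operatorname{supp}\pi^*$ in $P\times Q$, we have $|\bar y-y_P|\le2\sqrt d\,n_P/L$. The left side of (3) is therefore at most

$$\sum_P\frac{p_L}{n}\cdot\frac{\sqrt d}{L}\cdot\frac{2\sqrt d\,n_P}{L}\le CL^{-2}.\qquad∎$$

### S3 Proof of Theorem 2

Set $L_0=\max\{1,\lfloor\min(B/C_0,n)^{1/d}\rfloor\}$. Then $|\mathfrak F_{L_0}|\le2^B$ and

$$c\min(B,n)\le L_0^d\le\min(B,n).$$

Given $X,Y$, select a member of $\mathfrak F_{L_0}$ that covers the support of an optimal plan.

For a suitable constant $C_3$, Strategy 1 uses at most

$$C_0L_0^d\,p_{L_0}^2\le C_3\max(n,n^2/B)$$

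proposals, and it has zero error. If $(jL_0)^d\le n$, Strategy 2 uses at most

$$C_0L_0^d\,j^{2d}\cdot4p_{jL_0}\le C_3nj^d$$

proposals. By Prop. 2, its error is at most $C(jL_0)^{-2}$.

Suppose $N\ge C_3n$. If $NB\ge C_3n^2$, use Strategy 1. Otherwise $B<n$, and we use Strategy 2 with $j=\lfloor(N/(C_3n))^{1/d}\rfloor\ge1$. In this case

$$c\,\frac{NB}{n}\le(jL_0)^d\le\frac{NB}{C_3n}\le n,$$

which gives the stated error. Any unused proposals are filled by repetition. ∎

### S4 Proof of Proposition 3

Call a function on $\mathbb R^d$ *symmetric* if it is even and 2-periodic in each coordinate. We identify functions in $C_c^\infty(\operatorname{int}Q)$ with their symmetric extensions. Let $\mathcal H^k$ be the space of symmetric $C^{k,1/2}$ functions with mean zero. By Schauder theory on the torus, $\Delta:\mathcal H^{k+2}\to\mathcal H^k$ is an isomorphism.

If $v$ is symmetric and $\|D^2v\|\le1/2$, then $\mathrm{id}+\nabla v$ is a diffeomorphism of $\mathbb R^d$. Its $i$th coordinate is strictly increasing in $x_i$, and equals $x_i$ when $x_i\in\{0,1\}$. It therefore maps $Q$ onto $Q$.

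**Step 1: a nonlocal bilinear form.** Let $U$ be an open ball with closure in $\operatorname{int}Q\setminus\{x_0\}$. For $u,w\in C_c^\infty(U)$, define

$$V(u,w)=\big(\nabla\Delta^{-1}\operatorname{div}(D^2w\,\nabla u)\big)(x_0).$$

We claim that for each unit vector $\xi$ there are $u,w$ with $\langle\xi,V(u,w)\rangle\ne0$.

Let $\mathcal N$ be the Green function of $\mathbb R^d/2\mathbb Z^d$, so that $\Delta\mathcal N=\delta_0-2^{-d}$. Put

$$H(z)=\sum_R(\partial_\xi\mathcal N)(x_0-Rz),$$

where $R$ ranges over the $2^d$ coordinate sign changes. Green's representation and two integrations by parts give

$$\langle\xi,V(u,w)\rangle=\int_UH\operatorname{div}(D^2w\,\nabla u)=\int_Uu\operatorname{div}(D^2w\,\nabla H). \tag{4}$$

The function $H$ is harmonic on $\operatorname{int}Q\setminus\{x_0\}$. Near $x_0$, it is a nonzero multiple of $\langle\xi,z-x_0\rangle/|z-x_0|^d$ plus a smooth function. Since $d\ge2$, it is unbounded, and its domain is connected. By analyticity, $H$ is not constant on $U$.

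Choose $z\in U$ with $\nabla H(z)\ne0$. Choose $w\in C_c^\infty(U)$ equal to $\langle\nabla H(z),\,\cdot-z\rangle^3$ near $z$. Then $u=\operatorname{div}(D^2w\,\nabla H)$ belongs to $C_c^\infty(U)$, and $u(z)=6|\nabla H(z)|^4$. With this choice, (4) equals $\int u^2>0$. This proves the claim.

**Step 2: the parameters.** Take $M$ disjoint balls $U_j$ as above and divide them into $m$ groups of $d$. Within each group, choose $u_j,w_j\in C_c^\infty(U_j)$ successively, applying Step 1 with $\xi$ orthogonal to the vectors already obtained. The vectors $V_j=V(u_j,w_j)$ of each group then form a basis of $\mathbb R^d$.

By compactness of the sphere, there is $\gamma>0$ such that, for every unit $\xi$, each group contains an index $j$ with

$$|\langle\xi,V_j\rangle|\ge2\gamma. \tag{5}$$

Define

$$u_a=\sum_ja_ju_j,\quad w_b=\sum_jb_jw_j,\quad\rho_a=\det(I+D^2u_a),\quad\sigma_b=\det(I+D^2w_b).$$

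**Step 3: the transport map.** Consider the Monge–Ampère equation

$$\sigma_b(x+\nabla f)\det(I+D^2f)-\rho_a=0. \tag{6}$$

For small $f,a,b$, its left side is symmetric. It has mean zero, since both terms integrate to $1$ over $Q$ by a change of variables.

Products, and composition with the smooth function $(b,y)\mapsto\sigma_b(y)$, are smooth operations on these Hölder spaces. The left side of (6) is thus a smooth map from a neighbourhood of zero in $\mathcal H^{2d+1}\times\mathbb R^{2M}$ to $\mathcal H^{2d-1}$. It vanishes at zero, where its derivative in $f$ is $\Delta$.

The implicit function theorem gives a solution $f_{a,b}\in\mathcal H^{2d+1}$, smooth in $(a,b)$, with $f_{0,0}=0$. For small $\eta$, this gives (ii) and the Hessian bounds in (i). Eqn. (6) says that $G_b\circ T_{a,b}\circ F_a^{-1}$ has Jacobian determinant $1$. Choosing $E$ disjoint from all the $U_j$ completes (i).

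**Step 4: the mixed derivatives.** Write (6) as

$$\log\det(I+D^2f)+\log\sigma_b(x+\nabla f)=\log\rho_a .$$

Differentiating once at $(a,b)=0$ gives $\nabla\partial_{a_i}f=\nabla u_i$ and $\nabla\partial_{b_j}f=-\nabla w_j$. Differentiating in both variables, and using $\sigma_0\equiv1$, gives

$$\Delta\,\partial_{a_i}\partial_{b_j}f+\operatorname{tr}(D^2u_i\,D^2w_j)+\langle\nabla\Delta w_j,\nabla u_i\rangle=0 .$$

The last two terms sum to $\operatorname{div}(D^2w_j\nabla u_i)$, which vanishes for $i\ne j$. Hence $\partial_{a_i}\partial_{b_j}T_{a,b}(x_0)$ at $(a,b)=0$ equals $-V_j$ if $i=j$, and zero otherwise.

Given $\xi$, let $J$ contain one index satisfying (5) from each group, and set $\Lambda_{jj}=-\langle\xi,V_j\rangle$. The mixed derivatives are continuous in $(a,b,x)$. After shrinking $\eta$ and $E$, property (iii) holds for all unit $\xi$ simultaneously. ∎

### S5 Proof of Proposition 4

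For a kernel on $\mathcal P\times\mathcal P$, let $\|\cdot\|_{\rm op}$ denote the norm of its integral operator on $L^2(\mathcal P)$.

**Step 1: an oscillatory estimate.** For $x\in2E$, $\xi\in\mathbb R^d$ and a smooth amplitude $A$ on $[-2\eta,2\eta]^{2M}$, we show

$$\big\|A(a,b)\,e^{-\mathrm i\langle\xi,T_{a,b}(x)\rangle}\big\|_{\rm op}\le C(1+|\xi|)^{-m/2}\|A\|_{C^{m+1}}. \tag{7}$$

We follow the argument of [9]. We may assume $\|A\|_{C^{m+1}}\le1$ and $\lambda=|\xi|\ge1$. Put $\Phi(a,b)=\langle\xi/\lambda,T_{a,b}(x)\rangle$, and take $J$ from Prop. 3(iii).

Freeze the coordinates of $a$ and $b$ outside $J$. By Cauchy–Schwarz in the frozen variables, a uniform bound on the resulting operators suffices. From now on, $a$ and $b$ denote the $m$ free coordinates.

Take $\omega\in C_c^\infty((-2\eta,2\eta)^m)$ equal to $1$ on $[-\eta,\eta]^m$. Inserting $\omega(b)$ and extending the $b$-domain cannot decrease the norm. The product of this operator with its adjoint has, up to a constant, the kernel

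$$\int e^{-\mathrm i\lambda(\Phi(a,b)-\Phi(a',b))}A(a,b)\overline{A(a',b)}\,\omega(b)^2\,db .$$

Integrating (iii) along the segment from $a'$ to $a$ gives

$$|\nabla_b(\Phi(a,b)-\Phi(a',b))|\ge\gamma|a-a'|.$$

By (ii), each $b$-derivative of this phase difference is $O(|a-a'|)$. Integrating by parts $m+1$ times bounds the kernel by $C(1+\lambda|a-a'|)^{-m-1}$. Schur's test bounds its operator norm by $C\lambda^{-m}$, and (7) follows.

**Step 2: separating $x$ and $y$.** Fix a nonnegative $\chi\in C_c^\infty(2E)$ equal to $1$ on $E$, and put

$$\Theta(a,b,x,y)=e^{1/2}\chi(x)\exp\Big(-\frac{|y-T_{a,b}(x)|^2}{2\delta^2}\Big).$$

This function is nonnegative. It is at least $1$ when $x\in E$ and $|y-T_{a,b}(x)|\le\delta$. Define

$$\mathcal K_{\xi,\zeta}(a,b)=(2\pi)^{-d}\int\chi(x)\,e^{-\mathrm i\langle\xi,T_{a,b}(x)\rangle-\mathrm i\langle\zeta,x\rangle}dx .$$

By (ii),

$$(1-\Delta_x)^d\big[\chi\,e^{-\mathrm i\langle\xi,T_{a,b}\rangle}\big]=A_{\xi,x}(a,b)\,e^{-\mathrm i\langle\xi,T_{a,b}(x)\rangle},\qquad\|A_{\xi,x}\|_{C^{m+1}}\le C(1+|\xi|)^{2d}.$$

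Integrating by parts in $x$ and applying (7) gives

$$\|\mathcal K_{\xi,\zeta}\|_{\rm op}\le C(1+|\zeta|^2)^{-d}(1+|\xi|)^{2d-m/2}. \tag{8}$$

Since $2d-m/2=-d-1/2$, the right side is integrable on $\mathbb R^{2d}$.

Fourier inversion, first for the Gaussian and then in $x$, gives

$$\Theta=e^{1/2}(2\pi)^{-d/2}\delta^d\iint e^{-\delta^2|\xi|^2/2}\,e^{\mathrm i\langle\zeta,x\rangle}e^{\mathrm i\langle\xi,y\rangle}\,\mathcal K_{\xi,\zeta}(a,b)\,d\xi\,d\zeta . \tag{9}$$

The same integration by parts gives $|\mathcal K_{\xi,\zeta}|\le C(1+|\zeta|^2)^{-d}(1+|\xi|)^{2d}$. The integral in (9) therefore converges absolutely and uniformly.

**Step 3: tensorization.** The probability in the proposition is at most

$$\mathbb E\Big[1_{\mathcal A}(\mathbf a)\,1_{\mathcal B}(\mathbf b)\prod_{i=1}^r\Theta\big(a^{t_i},b^{t_i},x_i(\mathbf a),y_i(\mathbf b)\big)\Big].$$

Expand each factor by (9). For fixed frequencies, the expectation has the form

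$$\mathbb E\Big[\alpha(\mathbf a)\,\beta(\mathbf b)\prod_i\mathcal K_{\xi_i,\zeta_i}(a^{t_i},b^{t_i})\Big],\qquad|\alpha|=1_{\mathcal A},\quad|\beta|=1_{\mathcal B}.$$

The $t_i$ are distinct. The kernel here is thus the tensor product of the $\mathcal K_{\xi_i,\zeta_i}$ with averaging operators, of norm $1$, on the remaining blocks. The absolute value of the expectation is at most

$$\sqrt{\Pr(\mathcal A)\Pr(\mathcal B)}\,\prod_i\|\mathcal K_{\xi_i,\zeta_i}\|_{\rm op}.$$

Bound the Gaussian factors by $1$ and integrate using (8). ∎

### S6 Proof of Proposition 5

The perturbations in $\phi$ have disjoint supports, so $\frac12I\le D^2\phi\le\frac32I$. The Legendre transform then satisfies $\frac23I\le D^2\phi^*\le2I$. Put

$$g(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle .$$

This is the remainder in the first-order Taylor expansion of $\phi^*$ at $T(x)$. Hence

$$\tfrac13|y-T(x)|^2\le g(x,y)\le|y-T(x)|^2 .$$

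The difference $|x-y|^2-2g(x,y)$ is a function of $x$ plus a function of $y$. For any plan $\pi_0$, it follows that

$$\mathcal C(\pi)-\mathcal W^2\ge\mathcal C(\pi)-\mathcal C(\pi_0)\ge\frac23\int|y-T(x)|^2d\pi-2\int|y-T(x)|^2d\pi_0 .$$

It remains to construct $\pi_0$ with $|y-T(x)|\le C\ell/q$ on its support. Match each spare point to itself. In a block with parameters $a,b$, use rescaled coordinates. Let $z$ be uniform on $Q$ and put $z'=G_b(T_{a,b}(F_a^{-1}(z)))$, which is also uniform. Round $z,z'$ to the centres $\hat z,\hat z'$ of their cubes in $\mathcal G_q$, and couple

$$x=F_a^{-1}(\hat z),\qquad y=G_b^{-1}(\hat z').$$

Both marginals are uniform on the points of the block. The inverse maps are 2-Lipschitz and $T_{a,b}$ is $3/2$-Lipschitz. Hence $|y-T_{a,b}(x)|\le5\sqrt d/(2q)$, and scaling by $\ell$ finishes the proof. ∎

### S7 Proof of Theorem 1

The assumptions give $B\le cn$. For small $c$, the construction of Sec. 5.2 therefore applies, and $q$ is as large as we wish. In particular, $|\Sigma\cap E|\ge2c_0q^d$ for a constant $c_0>0$. Since $F_a$ is the identity on $E$, the points of $o_t+\ell(\Sigma\cap E)$ belong to $X$. Call them *marked*.

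Choose $c_1<2^{-d}$ with $2^{d+1}eC_1c_1/c_0\le1/16$, and set

$$\delta=(c_1n/N)^{1/d}<\tfrac12,\qquad r=\lceil K/2\rceil .$$

Draw $\mathbf a,\mathbf b$ independently and uniformly. For now, fix the seed and one rule. Say that proposal $s$ *hits* block $t$ if

$$x_s\in o_t+\ell E\quad\text{and}\quad|y_s-T(x_s)|\le\delta\ell .$$

Since $T(x_s)\in Q_t$ and $\delta<1/2$, a hit forces $y_s\in Q_t$. Let $Z_t$ be the number of proposals that hit block $t$. Call the block *served* if $Z_t\ge c_0q^d$.

**Few blocks are served.** Fix proposal indices $s_1,\dots,s_r$. For each tuple $\mathbf t=(t_1,\dots,t_r)$ of distinct blocks, define

$$\mathcal A_{\mathbf t}=\{\mathbf a:x_{s_i}\in o_{t_i}+\ell E\ \ \forall i\},\qquad\mathcal B_{\mathbf t}=\{\mathbf b:y_{s_i}\in Q_{t_i}\ \ \forall i\}.$$

As $\mathbf t$ varies, the sets $\mathcal A_{\mathbf t}$ are disjoint, and so are the sets $\mathcal B_{\mathbf t}$. Apply Prop. 4 in the rescaled coordinates of each block, and then Cauchy–Schwarz:

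$$\sum_{\mathbf t}\Pr[s_i\text{ hits }t_i\ \ \forall i]\le(C_1\delta^d)^r\sum_{\mathbf t}\sqrt{\Pr(\mathcal A_{\mathbf t})\Pr(\mathcal B_{\mathbf t})}\le(C_1\delta^d)^r .$$

Summing over the $N^r$ choices of indices gives

$$\mathbb E\sum_{\mathbf t}\prod_{i=1}^rZ_{t_i}\le(C_1N\delta^d)^r=(C_1c_1n)^r .$$

If at least $r$ blocks are served, the sum inside the expectation is at least $r!\,(c_0q^d)^r$. We have $r!\ge(r/e)^r$, and $rq^d\ge2^{-d-1}n$ by (2). Markov's inequality yields

$$\Pr[\text{at least }r\text{ blocks are served}]\le\Big(\frac{eC_1c_1n}{c_0rq^d}\Big)^r\le16^{-r}\le4^{-B}.$$

By a union bound, with probability at least $1-2^{-B}$ every rule serves fewer than $r$ blocks. This holds for each seed. By Fubini's theorem, there is a fixed pair $(\mathbf a,\mathbf b)$ for which the same event has probability at least $1-2^{-B}$ over the seed.

**Unserved blocks force excess cost.** On this event, consider any rule. At least $K/2$ blocks are unserved. Each of them has at least $c_0q^d$ marked points $x$ all of whose proposed partners satisfy $|y-T(x)|>\delta\ell$. By (2), these points have total mass at least $2^{-d-1}c_0$. By Prop. 5, every plan supported on the proposals satisfies

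$$\mathcal C(\pi)-\mathcal W^2\ge\delta^2\ell^2\Big(\frac{2^{-d}c_0}{3}-\frac{C_2}{(\delta q)^2}\Big).$$

Again by (2),

$$(\delta q)^d\ge\frac{c_1n^2}{4^dNB}\ge\frac{c_1}{4^dc}.$$

For small $c$, the bracket is therefore at least $2^{-d}c_0/6$. Finally, $\ell\ge B^{-1/d}/8$, so

$$\mathcal C(\pi)-\mathcal W^2\ge\frac{2^{-d}c_0\,c_1^{2/d}}{384}\Big(\frac{n}{NB}\Big)^{2/d}.$$

The clouds are separated and satisfy $\mathcal W^2\le dB^{-2/d}$, as shown in Sec. 5.2. Decreasing $c$ if necessary proves the theorem. ∎
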